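# Nearly Tight Bounds on the Rank Recoverable from Principal Submatrices with Thick, Bounded-Frequency Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a symmetric positive semidefinite (SPSD) matrix observed on a fixed family of principal submatrices, or blocks. Stitching methods recover such a matrix when its full rank is visible in the overlaps. We ask for the largest rank of any matrix that the blocks determine, by any method. We answer this question up to polylogarithmic factors for every design in which each variable lies in boundedly many blocks and variables are shared in groups of at least logarithmic size. The answer is a two-dimensional isoperimetric constant of the design. Under the same conditions, this constant approximates the smallest rank in which all SPSD-completable data can be completed, and it can itself be approximated in polynomial time. For these designs, a recursive combination of the Barvinok–Pataki bound and the treewidth bound is therefore optimal up to polylogarithmic factors. Our upper bounds hold for arbitrary designs. The lower bound comes from a new construction of dense graph minors by percolation on routing trees.

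## 1 Introduction

Many covariance matrices can only be measured in pieces. A neural population, for example, may be recorded a few hundred cells at a time, with each session supplying one principal submatrix. The choice of sessions limits what can be learned about the population, and in particular about its dimension.

Bishop and Yu [1] showed that a rank $r$ SPSD matrix is recoverable if the blocks can be ordered so that each meets its predecessors in a submatrix of rank $r$. Under rank assumptions on the blocks, they also proved that such overlaps are necessary for two blocks, for chains and for stars. Later work uses temporal structure [2] or aligns all blocks jointly [3]. The conditions of [1] require every block to have the rank of the whole matrix. Once the overlaps form cycles, however, small blocks can determine a matrix whose rank is far larger than any block. We ask how much larger.

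A companion question asks for the smallest rank in which all SPSD-completable data on the blocks can be completed. This is the Gram dimension of Laurent and Varvitsiotis [4]. It bounds the rank needed to solve any semidefinite program supported on the blocks, and it is closely related to the realizable dimension of Belk and Connelly [5] and to Colin de Verdière's parameter $\nu$ [6, 7]. Patterns of Gram dimension at most four are characterized in [4].

For larger values there are two classical upper bounds. One is the square root of twice the number of observed entries [8, 9], and the other is the treewidth plus one [4]. Complete minors give lower bounds. If each vertex of a graph of treewidth $\tau$ is replaced by a clique of $b\ge2$ variables, results on brambles [10, 11] place the Gram dimension between roughly $b\sqrt{\tau}$ and $b\tau$. Bounded-degree expanders lie at the lower end and planar grids at the upper end. To our knowledge, no earlier result locates a general pattern within this range.

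We do so, up to polylogarithmic factors, for all designs satisfying conditions D1 and D2 below. Our contributions are as follows.

1. We define an isoperimetric width $w$ and show that, in any design, every recoverable matrix has rank below $\sqrt2\,w$.
2. Under D1 and D2, we construct a recoverable matrix of rank $w/\mathrm{polylog}(w)$. This is the main result.
3. We give a hierarchical Procrustes algorithm that, under D1, reduces any completion to rank $O(w\sqrt{\log(2+w)})$.
4. Under D1, we approximate $w$ within a polylogarithmic factor in polynomial time. This also approximates the fractional Hadwiger number [12] of every bounded-degree graph.

The lower bound uses Räcke's routing trees [13, 14] and the second moment method for percolation on trees [15, 16, 17]. The new step is to let each subtree survive with probability proportional to the square root of its mass. Two-dimensional isoperimetry makes the surviving subtree cheap to route. The same exponent forces two such subtrees to meet, even when they come from unrelated trees.

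## 2 Preliminaries

### 2.1 Notation

A *design* is a family of nonempty blocks $\rho_1,\dots,\rho_k$ with union $[n]$. The observed entries are $\Omega=\bigcup_l\rho_l\times\rho_l$. The *mask graph* joins two distinct variables when some block contains both. For $S\subseteq[k]$ we write

$$V(S)=\bigcup_{l\in S}\rho_l,\qquad \partial S=V(S)\cap V(S^c),\qquad \lambda(S)=|\partial S|.$$

The function $\lambda$ is a hypergraph cut function, so it is symmetric and submodular. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

A *completion* of an SPSD matrix $A$ is an SPSD matrix that agrees with $A$ on $\Omega$. We call $A$ *recoverable* if it has no other completion of rank at most $\operatorname{rank}A$. We call it *strongly recoverable* if it has no other completion at all. We study three numbers:

- $u$, the largest rank of a recoverable matrix;
- $g$, the least integer such that every SPSD matrix has a completion of rank at most $g$;
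- $h$, the largest order of a complete minor of the mask graph.

The definitions give $u\le g$, and Lemma 2 gives $h\le u$.

### 2.2 Conditions on the Design

Two variables belong to the same *group* if they lie in exactly the same blocks. A group is *shared* if it lies in at least two blocks. Let $m$ be the number of shared groups and $b$ the smallest size of a shared group. We assume $m\ge1$, since otherwise the blocks are disjoint. Let $\Delta$ be the largest number of blocks containing one variable.

The theorems display their dependence on these parameters. The upper and lower bounds match, up to polylogarithmic factors, under two conditions.

**D1 (bounded frequency).** $\Delta$ is bounded by a constant.

**D2 (thick overlaps).** $b\ge\log_2m$, so that $m^{1/b}\le2$.

Neither condition bounds the size of a block or the number of other blocks that it meets.

### 2.3 The Width of a Design

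A nonnegative measure $\mu$ on $[k]$ is *admissible* if

$$\mu(\{l\})\le|\rho_l|^2\ \text{ for all } l,\qquad \min\{\mu(S),\mu(S^c)\}\le\lambda(S)^2\ \text{ for all } S\subseteq[k].$$

The *isoperimetric width* of the design is

$$w=\max\left\{\sqrt{\mu([k])}:\mu\text{ is admissible}\right\}.$$

The second constraint is the planar isoperimetric inequality, with $\mu$ as area and $\lambda$ as perimeter. Placing all the mass on one block shows that $w\ge\max_l|\rho_l|$. Throughout, we set

$$L=\ln(2+\Delta w/b).$$

A *decomposition* is a rooted tree of subsets of $[k]$. Its root is $[k]$, its leaves are the singletons, and the children of each internal node partition that node. Its *width* is the largest of the numbers $|\rho_l|$ and

$$\Big(\lambda(S)^2+\sum_{Q\text{ a child of }S}\lambda(Q)^2\Big)^{1/2},\qquad S\text{ internal}.$$

Let $\omega$ be the least width of a decomposition. A single internal node corresponds to a count of entries as in [8, 9], while a binary tree corresponds to a treewidth-type bound.

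## 3 Main Results

### 3.1 The Largest Recoverable Rank

We begin with a necessary condition.

**Theorem 1.** *In any design, the rank $r$ of a recoverable matrix satisfies $r(r+1)/2\le w^2$.*

Our main theorem is an approximate converse.

**Theorem 2.** *Every design has a strongly recoverable matrix of rank at least*

$$\frac{c_1\,w}{\Delta\,m^{1/b}\,L^{3/2}}.$$

*Moreover, $h\ge c_1w\big/\big(\Delta\,m^{1/b}\ln^2(2+\Delta w)\big)$.*

### 3.2 An Algorithm for Rank Reduction

Algorithm 1 takes a decomposition and any SPSD matrix $A$ that fits the data. Let $R$ be the integer part of $\sqrt2$ times the width of the decomposition. The algorithm is called at the root and returns a factor with $R$ columns. Step 3 is the Procrustes alignment of [1], applied to a reference configuration whose rank has first been reduced.

> **Algorithm 1.** Hierarchical Procrustes Rank Reduction, $\mathrm{Reduce}(S)$
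>
> 1. If $S=\{l\}$, return a factor of $A(\rho_l,\rho_l)$ with $R$ columns.
> 2. Let $Q_1,\dots,Q_s$ be the children of $S$. Find $Y$ with $R$ columns and rows indexed by $\bigcup_j\partial Q_j$, such that $YY^T$ agrees with $A$ on $\partial S\times\partial S$ and on every $\partial Q_j\times\partial Q_j$.
> 3. For each $j$, compute $C_j=\mathrm{Reduce}(Q_j)$. Find an orthogonal $W_j$ with $C_j(\partial Q_j,:)W_j=Y(\partial Q_j,:)$, and set $\hat C(V(Q_j),:)=C_jW_j$.
> 4. Return $\hat C$.

**Theorem 3.** *In any design, Algorithm 1 is well defined and $\hat C\hat C^T$ is a completion of $A$. Hence $g\le\sqrt2\,\omega$. Furthermore,*

$$w/\sqrt2\ \le\ \omega\ \le\ c_2\,w\sqrt L .$$

**Theorem 4.** *Given any design, a decomposition of width at most $c_3\,\Delta\,w\ln^3(2k)$ can be computed in polynomial time.*

Under D1 and D2, Theorems 1–3 show that $h$, $u$, $g$, $w$ and $\omega$ agree up to powers of $\log(2+w)$. Under D2 alone,

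$$\frac{c_4\,\omega}{\Delta L^2}\ \le\ u\ \le\ g\ \le\ \sqrt2\,\omega .$$

Under both conditions, Theorem 4 approximates all five numbers within a factor polylogarithmic in $n$ and $k$. The realizable dimension and the parameter $\nu$ of the mask graph lie between $h-1$ and $g$ [4–7], so they are approximated as well.

### 3.3 Consequences and Examples

Suppose every recording appears to have dimension at most $r$. The next result describes how large a dimension the recordings can jointly force. Form the *skeleton* of a design by keeping one variable from each group. Let $w_1$ be its isoperimetric width, let $D$ be its largest block size, and put $L_1=\ln(2+\Delta w_1)$.

**Corollary 5.** *If every observed block of an SPSD matrix has rank at most $r$, then the matrix has a completion of rank at most $c_5\,r\,w_1\sqrt{L_1}$.*

*Conversely, suppose every group has at least $r$ variables and $r\ge D\log_2(2m)$. Then some strongly recoverable matrix has all observed blocks of rank at most $r$, and has rank at least $c_6\,r\,w_1/(D\Delta L_1^{3/2})$.*

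For examples, place a block at each vertex of a graph and $b$ shared variables on each edge. A path has $w=\Theta(b)$. A cubical grid with $k$ vertices, in any fixed dimension of at least two, has $w=\Theta(b\sqrt k)$. Indeed, the edge-isoperimetric inequality makes a small multiple of $b^2$ on each block admissible.

Now take the three-dimensional grid of side $s$, and replace each edge by a path of length $s^3$. The count of entries gives a rank bound of order $bs^3$, and treewidth gives one of order $bs^2$. The width is $\Theta(bs^{3/2})$. The grid measure gives the lower bound, and the upper bound follows by making each long path a child of the root.

For a graph $G$, let $G[b]$ be obtained by replacing each vertex by a clique of size $b$ and each edge by a complete bipartite graph. The fractional Hadwiger number is $h_f(G)=\sup_b h(G[b])/b$ [12]. Let $w(G)$ be the width of the design whose blocks are the edges of $G$.

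**Corollary 6.** *A connected graph $G$ with $n\ge3$ vertices and maximum degree $\Delta$ satisfies*

$$\frac{c_7\,w(G)}{\Delta\ln^2n}\ \le\ h_f(G)\ \le\ \sqrt2\,w(G).$$

Finally, the factor $\Delta$ in Theorem 2 cannot be replaced by a power of $\log\Delta$.

**Proposition 7.** *There are designs satisfying D2, with $\Delta$ arbitrarily large and $L=O(\log\Delta)$, for which $g=O(w/\Delta^{1/4})$.*

## 4 Discussion

Theorem 2 concerns the best case for recovery, which is the worst case for rank reduction. The matrices it produces have many repeated or zero rows. It does not assert that a generic matrix of the same rank is recoverable, and it does not address noise.

Three questions remain open. We do not know whether the logarithmic factors are needed. We do not know whether D2 can be removed from the bounds on $u$ and $g$. It cannot be removed for $h$, as planar grids show, so an affirmative answer would need more than complete minors. Finally, Proposition 7 shows that designs of unbounded frequency require a different parameter.

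## A Proofs of the Main Results

Several proofs use a capacitated multigraph $\Gamma$ on the vertex set $[k]$. For each shared group, join the blocks containing it by a path. Give each edge $e$ of this path a capacity $a_e$ equal to the size of the group. Let $\gamma(S)$ be the total capacity of the edges leaving $S$.

A group contained in $\partial S$ has between $1$ and $\Delta-1$ of its edges cut, and any other group has none. Therefore

$$\lambda(S)\le\gamma(S)\le\Delta\lambda(S).\tag{1}$$

The published results F1–F5 and Lemmas 1–8 are stated in Section B.

### A.1 Proof of Theorem 1

*Proof.* Let $A$ be recoverable and write it as the Gram matrix of vectors $x_1,\dots,x_n$ spanning $\mathbb R^r$. By Lemma 1, we can choose $r(r+1)/2$ observed pairs $(i,j)$ whose matrices $x_ix_j^T+x_jx_i^T$ form a basis of the symmetric $r\times r$ matrices. Assign each chosen pair to one block containing it. Let $\mu(\{l\})$ count the pairs assigned to block $l$.

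Let $d(S)$ be the dimension of the span of $\{x_i:i\in V(S)\}$. The matrices assigned to $S$ are independent and lie in the symmetric square of this span. Thus

$$\mu(S)\le d(S)(d(S)+1)/2\le d(S)^2.$$

We have $d(\{l\})\le|\rho_l|$, and Lemma 1 gives $\min\{d(S),d(S^c)\}\le\lambda(S)$. So $\mu$ is admissible, and its total mass is $r(r+1)/2$. ∎

### A.2 Proof of Theorem 2

*Proof.* We will pack many disjoint connected sets into the mask graph so that a constant fraction of the pairs are adjacent.

If some block has at least $w/4$ variables, then $h\ge w/4$ and Lemma 2 finishes the proof. Otherwise, Lemma 6 supplies a random connected subgraph of $\Gamma$, which we call a *wire*. With $\theta=c_8L^{3/2}/w$ as in that lemma, draw

$$t=\left\lfloor\frac{(8m)^{-1/b}}{3\Delta\theta}\right\rfloor$$

independent wires. If $t\le16$, both claims follow from $h\ge1$ and Lemma 2 once $c_1$ is small enough. Assume then that $t\ge17$.

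A wire *uses* a group if it contains one of that group's edges. A group of size $a\ge b$ is used by a given wire with probability at most $\Delta\theta a$. The probability that at least $a$ wires use it is therefore at most

$$\frac{(t\Delta\theta a)^a}{a!}\le(3t\Delta\theta)^a\le\frac1{8m}.$$

With probability at least $7/8$, every group thus has more variables than there are wires using it.

Two wires *touch* if some vertex of $\Gamma$ is incident with an edge of each. By Lemma 6, the expected fraction of touching pairs is at least $1/2$. This fraction lies in $[0,1]$, so it is at least $1/4$ with probability at least $1/3$. Fix an outcome in which both events occur.

From each group, give a different variable to each wire that uses it. The resulting sets of variables are disjoint. Edges of $\Gamma$ that meet at a vertex $l$ belong to groups contained in $\rho_l$. It follows that each nonempty set is connected in the mask graph, and that the sets of touching wires are adjacent.

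Discard the empty sets and contract the others. This produces a minor of average degree at least $(t-1)/4$. By F3, that minor has a $\kappa$-connected subgraph with

$$\kappa=\lfloor(t-1)/16\rfloor+1\ge t/16.$$

Lemma 2 gives a strongly recoverable matrix of rank $\kappa$. Since $(8m)^{1/b}\le8m^{1/b}$, the first claim follows.

By F3 there is also a complete minor of order at least a constant times $t/\sqrt{\ln t}$. As $t\le w$ and $L\le\ln(2+\Delta w)$, the second claim follows. ∎

### A.3 Proof of Theorem 3

*Proof.* We first show by induction that $\mathrm{Reduce}(S)$ returns a factor whose Gram matrix agrees with $A$ on every block of $S$ and on $\partial S\times\partial S$. At a leaf this holds because $|\rho_l|\le R$ and $\partial\{l\}\subseteq\rho_l$.

At an internal node we have $\partial S\subseteq\bigcup_j\partial Q_j$. Step 2 imposes at most $\lambda(S)^2+\sum_j\lambda(Q_j)^2$ linear equations, and a principal submatrix of $A$ satisfies them. By F1 they have an SPSD solution of rank at most $R$, so $Y$ exists.

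The matrices $C_j(\partial Q_j,:)$ and $Y(\partial Q_j,:)$ have the same Gram matrix, so $W_j$ exists. If a variable lies in two of the sets $V(Q_j)$, or in $\partial S$, then it lies in the boundary of every child that contains it. It therefore always receives its row of $Y$. The assignments are consistent and preserve the required inner products. This completes the induction and gives $g\le\sqrt2\,\omega$.

Next, fix an admissible $\mu$ and a decomposition of width $\omega$. The tree edge above a node $S$ separates $S$ from $S^c$. Direct it toward the side of larger mass, breaking ties arbitrarily. The other side has mass at most $\lambda(S)^2$.

Some node has all its incident edges directed toward it. If this node is internal, summing over those edges gives $\mu([k])\le\omega^2$. If it is a leaf $\{l\}$, then

$$\mu([k])\le|\rho_l|^2+\lambda(\{l\})^2\le2\omega^2.$$

Hence $w\le\sqrt2\,\omega$.

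Finally, $\lambda([k])=0$, so we may apply Lemma 8 to $[k]$ and then recursively to every part that is not a singleton. The resulting decomposition has squared width at most $9w^2+c_9Lw^2$. ∎

### A.4 Proof of Theorem 4

*Proof.* The components of $\Gamma$ can be decomposed separately and joined at the root at no cost. We may therefore assume that $\Gamma$ is connected.

Compute the tree of F5, with congestion parameter $\alpha\ge1$. Give the tree edge above each node $Q$ the new capacity $\gamma(Q)^2$. For an internal node $z$, let $F_z$ be the maximum flow from $z$ to the leaves under these squared capacities. Put $F=\max_zF_z$.

We first bound $F$. Let $\mu(\{l\})$ be the amount delivered to leaf $l$ by a maximum flow from $z$. By (1),

$$\mu(\{l\})\le\gamma(\{l\})^2\le\Delta^2|\rho_l|^2.$$

Fix $S\subseteq[k]$. By F5, any flow between the leaves in $S$ and those in $S^c$ that respects the *original* tree capacities has value at most $\alpha\gamma(S)$. So a set of tree edges of total original capacity at most $\alpha\gamma(S)$ separates these two sets of leaves.

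Removing those edges separates $z$ from at least one of the two sets. Their squared capacities sum to at most $\alpha^2\gamma(S)^2$, which gives

$$\min\{\mu(S),\mu(S^c)\}\le\alpha^2\Delta^2\lambda(S)^2.$$

Thus $\mu/(\alpha\Delta)^2$ is admissible, and $F\le(\alpha\Delta w)^2$.

By max-flow min-cut, each internal node lies in a set of internal nodes whose boundary edges have squared capacities summing to at most $F$. Apply Lemma 7 to these sets and split the resulting parts into connected subtrees. Neither operation increases the boundary capacity of a part.

Contract each subtree to its top node. By (1), the result is a decomposition of width at most $\max\{w,\sqrt F\}\le\alpha\Delta w$. Every step takes polynomial time. ∎

### A.5 Proofs of Corollaries 5 and 6

*Proof.* Replacing every variable by $q$ copies multiplies $|\rho_l|$, $\lambda$, $w$ and $b$ by $q$. It leaves $\Delta$, $m$ and $L$ unchanged.

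For the first part of Corollary 5, write the matrix as a Gram matrix. Each group lies in a block, so its vectors span a space of dimension at most $r$. Choose $r$ vectors spanning that space. Apply Theorem 3 to the Gram matrix of the chosen vectors, on the $r$-fold copy of the skeleton. Express each original vector by the same linear combination of the new vectors of its group. By bilinearity, all observed entries are preserved.

For the second part, take $q=\lfloor r/D\rfloor$. Then $q\ge\log_2m$ and $q\ge r/(2D)$. Apply Theorem 2 to the $q$-fold copy of the skeleton, whose blocks have at most $r$ variables. Give all remaining variables zero rows. A zero diagonal entry forces a zero row in every completion, so strong recoverability is preserved.

For Corollary 6, Theorem 1 and the inequality $h\le u$ give $h(G[b])\le\sqrt2\,b\,w(G)$ for every $b$. For the lower bound, apply the second claim of Theorem 2 with $b=\lceil\log_2n\rceil$. Here $m\le n$ and $w(G)^2\le4|E(G)|\le2n^2$. ∎

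### A.6 Proof of Proposition 7

*Proof.* Let $z$ be a large even integer and let $H$ be a cubic expander on $z^2$ vertices. Add $z$ new vertices, called hubs, each joined to every vertex of $H$. Replace each vertex by $b\ge\log_2(z^2+z)$ variables and take the edges as blocks. Then D2 holds, $\Delta=z^2$, and $L=O(\log z)$.

Given any Gram vectors, keep their projections onto the span of the $bz$ hub vectors. Apply F1 to the orthogonal components, using only the $O(b^2z^2)$ entries in the blocks of $H$. This preserves all observed entries and shows that $g=O(bz)$.

Now give mass $\delta b^2$ to each of the $z^3$ hub edges, where $\delta\le1$ is a small constant. Consider a set $S$ of blocks whose boundary consists of $s$ vertices, so that $\lambda(S)=bs$. If $s\ge z^{3/2}$, the admissibility constraint is immediate.

Otherwise $s=o(z^2)$. By expansion, deleting the boundary vertices from $H$ leaves a component containing all but $O(s)$ vertices of $H$. All edges incident with this component lie on one side of the cut, say $S^c$. A hub edge in $S$ therefore has one end among $O(s)$ vertices of $H$, and its hub lies on the boundary. So $\mu(S)=O(\delta b^2s^2)$.

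For small $\delta$ the measure is admissible, and $w\ge\sqrt\delta\,bz^{3/2}$. ∎

## B Technical Results

We use five published results.

**F1** [8, 9]. If $q$ linear equations have an SPSD solution, they have one whose rank $r$ satisfies $r(r+1)/2\le q$.

**F2** [18]. The vertices of a $\kappa$-connected graph of order $s$ can be assigned vectors in $\mathbb R^{s-\kappa}$ so that any $s-\kappa$ of them are independent and distinct nonadjacent vertices receive orthogonal vectors.

**F3** [20–22]. For an integer $q\ge1$, a graph of average degree at least $4q$ has a $(q+1)$-connected subgraph. A graph of average degree at least $d\ge2$ has a complete minor of order at least an absolute constant times $d/\sqrt{\ln d}$.

**F4** [14]. Let $(X,d)$ be a finite metric space and let $K\subseteq X$ with $|K|\ge2$. There are a random edge-weighted tree $\mathcal T$ on $K$ and a random map $f:X\to K$ fixing $K$ pointwise, with the following properties. The tree metric satisfies $d_{\mathcal T}\ge d$ on $K$. Also, $\mathbb E\,d_{\mathcal T}(f(x),f(y))\le\beta\,d(x,y)$ for all $x,y\in X$, where $\beta=O(\log|K|)$.

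**F5** [23]. For a connected capacitated graph on $[k]$ with cut function $\gamma$, a decomposition with the following property can be computed in polynomial time. Give the tree edge above each node $Q$ capacity $\gamma(Q)$. Then any demands between leaves that can be routed in the tree can be routed in the graph, once the graph's capacities are multiplied by $\alpha=O(\log^3(2k))$.

The second part of our first lemma adapts the rotation argument in Lemma 6 of the supplement to [1]. The first part is standard; see [7].

**Lemma 1.** *Let a recoverable matrix be the Gram matrix of vectors $x_i$ spanning $\mathbb R^r$. Then the matrices $x_ix_j^T+x_jx_i^T$, $(i,j)\in\Omega$, span the symmetric $r\times r$ matrices. For every $S\subseteq[k]$, the vectors indexed by at least one of $V(S)$ and $V(S^c)$ lie in $Z=\operatorname{span}\{x_i:i\in\partial S\}$.*

*Proof.* Let $C$ have rows $x_i^T$. If the first claim fails, some symmetric $M\ne0$ has $x_i^TMx_j=0$ on $\Omega$. For small $\epsilon>0$, the matrix $C(I+\epsilon M)C^T$ is then another completion of rank $r$.

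If the second claim fails, there are $i\in V(S)$ and $j\in V(S^c)$ whose vectors have nonzero components $y$ and $y'$ orthogonal to $Z$. An orthogonal map fixing $Z$ pointwise can send $y'$ to either of $\pm\|y'\|\,y/\|y\|$. At least one of these choices changes its inner product with $y$.

Apply that map to all vectors indexed by $V(S^c)$. It fixes those indexed by $\partial S$, so every observed entry is preserved. The rank remains at most $r$, but entry $(i,j)$ changes. This contradicts recoverability. ∎

The use of F2 in the next proof is due to Alfakih [19].

**Lemma 2.** *Suppose the mask graph has a minor $H$ that is either $\kappa$-connected or complete of order $\kappa$. Then some matrix of rank $\kappa$ is strongly recoverable.*

*Proof.* We first find $X$ of rank $\kappa$, with rows $x_a^T$ indexed by the vertices of $H$, such that $XX^T$ is the only SPSD matrix with its values on the diagonal and edges of $H$. If $H$ is complete of order $\kappa$, take $X=I$.

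Otherwise, let the rows of $Z$ be the vectors from F2, and let the columns of $X$ be a basis of $\ker Z^T$. Any $\kappa$ rows of $X$ are independent. Indeed, a nonzero vector in $\ker Z^T$ with $\kappa$ zero entries would be a dependence among the remaining rows of $Z$.

Let an SPSD matrix $B$ agree with $XX^T$ on the diagonal and edges. The matrix $ZZ^T$ is supported on these entries, so $\operatorname{tr}(Z^TBZ)=0$. Hence $BZ=0$, and $B=X(I+M)X^T$ for some symmetric $M$. Each vertex $a$ has at least $\kappa$ neighbors $a'$, and $x_{a'}^TMx_a=0$ for all of them. Thus $Mx_a=0$ for every $a$, and $M=0$.

The minor represents each vertex $a$ by a connected set of variables. Give all variables in this set the vector $x_a$, and give unused variables the zero vector.

Consider Gram vectors $y_i$ for any completion of the resulting matrix. Unused variables have $y_i=0$. Adjacent variables in the same set have $\|y_i-y_j\|^2=0$, so $y_i$ is constant on each set. The Gram matrix of these constants agrees with $XX^T$ on the diagonal and edges of $H$, and therefore everywhere. ∎

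The next lemma reduces the support of a measure. It uses a tour of a spanning tree, a device also used to analyze small cuts in [24].

**Lemma 3.** *Suppose $|\rho_l|<w/4$ for every $l$, and let $N=\lceil w^2/b^2\rceil$. Some component $X$ of $\Gamma$ carries a probability measure $\pi$ whose point masses are multiples of $1/N$, each at most $1/8$, such that*

$$\min\{\pi(S),\pi(X\setminus S)\}\le2\gamma(S)^2/w^2\qquad\text{for all }S\subseteq X.\tag{2}$$

*Proof.* Let $\mu$ be admissible with total mass $w^2$, and put $p=\mu/w^2$. A component of $\Gamma$ has $\lambda=0$, so $p$ is supported on a single component $X$. Each point mass of $p$ is below $1/16$. Since $b<w/4$, we also have $N>16$.

Order $X$ cyclically by a depth-first traversal of a spanning tree. The traversal uses each tree edge twice, and every edge has capacity at least $b$. Hence a nonempty proper subset $S$ of $X$ is a union of at most $\gamma(S)/b$ cyclic intervals. Connectivity also gives $\gamma(S)\ge b$.

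Lay out half-open arcs of lengths $p(\{v\})$, in this order, on a circle of length one. Mark $N$ equally spaced points, and let $\pi(\{v\})$ be the fraction of marks in the arc of $v$. The mass of each cyclic interval changes by at most $1/N$. Consequently $\pi(\{v\})\le1/8$, and

$$|\pi(S)-p(S)|\le\frac{\gamma(S)}{bN}\le\frac{\gamma(S)^2}{w^2}.$$

Admissibility and (1) now give (2). ∎

Let $K$ be the support of $\pi$, so that $2\le|K|\le N$. A *scheme* consists of a tree $\mathcal T$ on $K$, a map $f:X\to K$ fixing $K$ pointwise, and a simple path $P_\tau$ in $\Gamma$ between the ends of each tree edge $\tau$. Let $S_\tau$ be the preimage under $f$ of either component of $\mathcal T-\tau$. For an edge $e$ of $\Gamma$ in $X$, define

$$\operatorname{load}(e)=\sum_{\tau:\,e\in P_\tau}\gamma(S_\tau).$$

The following is Räcke's argument [13], in the form with terminals from [14].

**Lemma 4.** *There is a random scheme with $\mathbb E\operatorname{load}(e)\le\beta a_e$ for every $e$, where $\beta=O(\log N)$.*

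*Proof.* Assign positive lengths $y_e$ to the edges, and let $d$ be the shortest path metric on $X$. Draw $(\mathcal T,f)$ from F4 and take each $P_\tau$ to be a shortest path. An edge $vv'$ leaves $S_\tau$ exactly when $\tau$ lies on the tree path from $f(v)$ to $f(v')$. Therefore

$$\sum_ey_e\operatorname{load}(e)=\sum_\tau\gamma(S_\tau)\operatorname{length}(P_\tau)\le\sum_{e=vv'}a_e\,d_{\mathcal T}(f(v),f(v')).$$

The expectation of the right side is at most $\beta\sum_ea_ey_e$. So some scheme satisfies $\sum_ey_e(\operatorname{load}(e)-\beta a_e)\le0$.

There are finitely many schemes, so this conclusion extends to nonnegative $y$ by continuity. The minimax theorem gives the required distribution. ∎

The next lemma is the key step. Its two trees need have nothing in common except their leaves.

**Lemma 5.** *Let $\pi$ be a probability measure on $K$ with every point mass at least $1/N$. Take two rooted trees with leaf set $K$. For a node $z$ of either tree, let $\pi(z)$ be the mass of the leaves below it, and set*

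$$q(z)=\min\Big\{1,\sqrt{(1+\ln N)\,\pi(z)}\Big\}.$$

*In both trees, independently retain each edge from a node $z$ to a child $z'$ with probability $q(z')/q(z)$. Call a node alive if it remains connected to its root. With probability at least $1/2$, some element of $K$ is alive in both trees.*

*Proof.* A node $z$ is alive with probability $q(z)$. Two leaves $v,v'$ with lowest common ancestor $v\wedge v'$ are both alive with probability $q(v)q(v')/q(v\wedge v')$. This includes the case $v=v'$. For a leaf, $q(v)$ is the same in both trees. Define

$$Y=\sum_{v\in K}\frac{\pi(v)}{q(v)^2}\,\mathbf 1\{v\text{ is alive in both trees}\}.$$

Then $\mathbb EY=1$. Using subscripts to distinguish the trees,

$$\mathbb EY^2=\sum_{v,v'}\frac{\pi(v)\pi(v')}{q(v\wedge_1v')\,q(v\wedge_2v')}\le\frac12\sum_{i=1}^2\sum_{v,v'}\frac{\pi(v)\pi(v')}{q(v\wedge_iv')^2}.$$

Fix one tree and a leaf $v$. Let $\pi(v)=p_0\le p_1\le\dots\le p_s=1$ be the masses along the path from $v$ to the root. Grouping the leaves $v'$ by their lowest common ancestor with $v$ gives

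$$\sum_{v'}\frac{\pi(v')}{\pi(v\wedge v')}=1+\sum_{j=1}^s\frac{p_j-p_{j-1}}{p_j}\le1+\ln\frac1{p_0}\le1+\ln N.$$

Since $q(z)^{-2}\le1+\big((1+\ln N)\pi(z)\big)^{-1}$, we obtain $\mathbb EY^2\le2$. By Cauchy–Schwarz,

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac12.\qquad∎$$

**Lemma 6.** *Suppose $|\rho_l|<w/4$ for every $l$. Let $\theta=c_8L^{3/2}/w$ for a sufficiently large constant $c_8$. There is a random connected subgraph of $\Gamma$ that contains each edge $e$ with probability at most $\theta a_e$. For two independent copies, with probability at least $1/2$ some vertex is incident with an edge of each.*

*Proof.* Take $\pi$ from Lemma 3 and draw a scheme from Lemma 4. Root its tree at a weighted centroid $o$, so that every component of $\mathcal T-o$ has mass at most $1/2$. Attach a new leaf to each $v\in K$ and move the mass $\pi(\{v\})$ to that leaf. Run the percolation of Lemma 5 on this enlarged tree.

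Form a subgraph of $\Gamma$ from $o$ and the paths $P_\tau$ of all original tree edges whose lower ends are alive. For each $v$ whose new leaf is alive, also add one edge at $v$, choosing $e$ with probability $a_e/\gamma(\{v\})$. The subgraph is connected. Conditional on any two schemes, Lemma 5 gives the claim about independent copies.

It remains to bound the edge probabilities. Put $\sigma=\sqrt{2(1+\ln N)}/w$. The subtree below an original edge $\tau$ has mass at most $1/2$. Its preimage under $f$ has the same mass, because $f$ fixes $K$. By (2), the lower end of $\tau$ is alive with probability at most $\sigma\gamma(S_\tau)$. In the same way, the new leaf at $v$ is alive with probability at most $\sigma\gamma(\{v\})$.

An edge $e$ is therefore included with probability at most

$$\sigma\,\mathbb E\operatorname{load}(e)+2\sigma a_e\le\sigma(\beta+2)a_e.$$

Since $\ln N=O(L)$, this is at most $\theta a_e$. ∎

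The last two lemmas construct decompositions. The first is the standard uncrossing argument.

**Lemma 7.** *Let $\phi$ be symmetric and submodular. Any sets $Q_1,\dots,Q_s$ have disjoint subsets $Q_j'\subseteq Q_j$ with the same union and with $\phi(Q_j')\le\phi(Q_j)$. They can be found with polynomially many evaluations of $\phi$.*

*Proof.* Symmetry and submodularity give

$$\phi(P\setminus Q)+\phi(Q\setminus P)\le\phi(P)+\phi(Q).$$

If two of the sets intersect, we can therefore remove the intersection from one of them without increasing its value. This preserves the union and reduces the sum of the sizes. Repeat until the sets are disjoint. ∎

The recursion based on the next lemma follows the usual construction of tree decompositions [25], with a covering linear program in place of a balanced separator.

**Lemma 8.** *If $|S|\ge2$ and $\lambda(S)\le3w$, then $S$ has a partition into at least two nonempty parts $Q_j$ with $\lambda(Q_j)\le3w$ and $\sum_j\lambda(Q_j)^2\le c_9Lw^2$.*

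*Proof.* If some partition into two nonempty parts has $\lambda\le3w$ on both, we are done. Assume that there is none. We record three consequences.

First, $\lambda(S)>2w$. Otherwise we could split off any one block $l$, since $\lambda(\{l\})\le w$ and $\lambda(S\setminus\{l\})\le\lambda(S)+w$.

Second, the blocks of $S$ are connected through shared variables. A split of $S$ into two parts sharing no variable would have $\lambda\le\lambda(S)$ on both.

Third, if $T\subseteq[k]$ divides $S$ into nonempty parts $S_1=S\cap T$ and $S_2=S\setminus T$, then

$$\min\{\lambda(S_1),\lambda(S_2)\}\le2\lambda(T).\tag{3}$$

To see this, let $a=|V(S_1)\cap V(S_2)|$, so that $a\le\lambda(T)$. Write $\lambda(S_i)=a+a_i$. The variables counted by $a_1$ and by $a_2$ form disjoint subsets of $\partial S$. One part, say $S_1$, satisfies

$$a+a_1=\lambda(S_1)>3w\ge\lambda(S)\ge a_1+a_2.$$

Hence $a_2<a$ and $\lambda(S_2)<2a$, which proves (3).

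Let $\mathcal Q$ be the family of nonempty $Q\subseteq S$ with $\lambda(Q)\le2w$. It contains every singleton in $S$ and does not contain $S$. Consider the linear program that maximizes $\mu(S)$ over nonnegative measures on $S$, subject to $\mu(Q)\le\lambda(Q)^2$ for all $Q\in\mathcal Q$.

We claim that its value is at most $4w^2$. If not, scale a solution to have total mass in $(4w^2,8w^2]$, and consider $\mu/4$ as a measure on $[k]$. It satisfies the admissibility constraints for single blocks. For a set $T$ with $\lambda(T)\ge w$, the lighter side has mass at most $w^2\le\lambda(T)^2$. For a set $T$ with $\lambda(T)<w$, either one side misses $S$, or (3) supplies a part in $\mathcal Q$ of mass at most $\lambda(T)^2$. So $\mu/4$ is admissible with total mass above $w^2$, a contradiction.

By duality, there are weights $z_Q\ge0$ with

$$\sum_{Q\ni l}z_Q\ge1\quad(l\in S),\qquad\sum_{Q\in\mathcal Q}z_Q\lambda(Q)^2\le4w^2.$$

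For a parameter $s>0$, select each $Q$ independently with probability $1-\exp(-sz_Q)\le sz_Q$. Any fixed block of $S$ is then uncovered with probability at most $\exp(-s)$.

Fix $l_0\in S$. If the selected sets fail to cover $S$, connectivity leaves two possibilities. Either $l_0$ is uncovered, or an uncovered block $l\notin Q$ shares a variable with a selected set $Q$.

The boundary $\partial Q$ is a union of shared groups. So for a given $Q$ there are at most $\Delta\lambda(Q)/b\le\Delta\lambda(Q)^2/b^2$ candidates for $l$. Since $l\notin Q$, the selection of $Q$ is independent of whether $l$ is covered. The probability of failure is thus at most

$$\exp(-s)\big(1+4s\Delta w^2/b^2\big).$$

This is below $1/2$ when $s$ is a sufficiently large constant multiple of $L$. By Markov's inequality, the selected sets satisfy $\sum\lambda(Q)^2\le8sw^2$ with probability at least $1/2$. Some selection therefore covers $S$ and satisfies this bound.

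Apply Lemma 7 to that selection and discard empty sets. Each remaining part has $\lambda\le2w$ and is a proper subset of $S$, so there are at least two parts. ∎
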